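# Trading I/O-Row Waiting for Robustness in Relocation-Free Ordered Storage and Retrieval at Maximum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully packed storage grid should release its loads without relocations even when the departure sequence deviates from the plan. Suppose that loads planned up to $k$ positions apart may depart out of order. If every load stays in its cell until it is requested, a grid of width $C$ is known not to tolerate $k\ge C/2$ in the worst case. In a conveyor-fed system, however, a load can be dropped early on the input/output (I/O) row and wait there without being handled again. This paper asks how much robustness such waiting provides. Loads are moved one at a time and stored in a known arrival order, and at most $p$ of them may wait at once. For grids with at least five rows and three columns and for $1\le p\le C$, the largest $k$ that can be guaranteed for every arrival sequence is
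$$C-\Theta(C/p)+\Theta(p).$$
Two waiting loads already give $k=\lfloor 3(C-2)/4\rfloor$. Without waiting, reordering the loads within each arrival batch does not overcome the $C/2$ barrier on grids with at least $C/2+2$ rows. The barrier is nevertheless atypical: on square grids, a random arrival sequence admits $k=C-o(C)$ with high probability and without waiting.

## 1 Introduction

Facilities that transfer goods between vehicles often receive a complete shipment before dispatching any of it. Storing the shipment in a grid without aisles saves floor space, but most loads are then blocked by others. A careful arrangement lets every load be stored and retrieved without relocating any other load [2]. The arrangement depends on the departure sequence, however, and outbound vehicles do not always keep to their schedule.

Geft et al. [3] model this uncertainty by allowing any two loads planned at most $k$ positions apart to depart in either order. They show that $3k+3$ columns always suffice to avoid relocations and that $2k+3$ columns can be necessary. In their model, therefore, no method can guarantee a tolerance of half the grid's width.

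Zhang et al. [1] recently placed these arrangements in a multi-robot system with a conveyor. A robot drops a load on the I/O row and leaves, and the conveyor collects the load when its turn comes. A load can thus leave its cell *before it is requested* and still be handled only once. The conveyor also presents arriving loads in batches, which need not be stored in order. Zhang et al. attribute part of the speed of their optimal solver to such out-of-order handling. Their own planner keeps to the prescribed sequences and takes its robustness from [3].

This paper asks whether these freedoms make a full warehouse *more robust*. Waiting on the I/O row does, and very little of it is needed. A buffer with $p$ places might be expected to add about $p$ to the tolerance. In fact, on wide grids, two places raise the tolerance from below $C/2$ to about $3C/4$, and a constant number of places raise it to any fixed fraction of $C$ below one.

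**Contributions:** The results concern full grids in which loads are moved one at a time and the arrival sequence is known in advance.

- A greedy algorithm tolerates $k=\lfloor (C-p)(1-\frac1{2p})\rfloor$ with $p$ waiting loads, for every arrival sequence, any number of rows, and $1\le p\le C/3$ (Theorem 1).
- The loss of order $C/p$ is unavoidable for $p$ up to a small multiple of $\sqrt C$, on grids with at least five rows that are filled in arrival order (Theorem 2). On such grids, with $C\ge3$, the optimal tolerance is $C-\Theta(C/p)+\Theta(p)$ over the whole range $1\le p\le C$ (Theorem 3).
- Without waiting, reordering within batches cannot guarantee $k=\lfloor C/2\rfloor$ on grids with at least $C/2+2$ rows (Theorem 4).
- On square grids with a uniformly random arrival sequence, $k=C-O(C^{3/4})$ is achievable without waiting, with high probability (Theorem 5). This is optimal to leading order.

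## 2 Related Work

**High-Density Storage and Retrieval.** Puzzle-based storage was introduced by Gue and Kim [4], and Raviv et al. [5] study it with robots that travel beneath the loads. In that literature, retrieval proceeds by relocating other loads. Geft et al. [2] show that three columns suffice to avoid all relocations when both sequences are known. Their construction places a column that follows the reversed arrival sequence beside one that follows the departure sequence. The algorithm below builds on that idea.

**Departure Uncertainty.** The closest work is [3], which proves the bounds quoted above and gives a heuristic that usually succeeds on random instances for $k$ up to about $C/2$. It also moves blocking loads to the I/O row, but returns them to the grid afterwards, so these moves are relocations. It is the conveyor of [1] that makes the second handling unnecessary.

**Resequencing Buffers.** Small buffers are a standard way of changing the order of items on a production line [6]. The linear term in the present trade-off is the familiar effect of such a buffer. The term $C/p$ has a different source, namely that the grid must also be filled in a prescribed order.

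## 3 Problem Formulation

### 3.1 System Setup

The layout follows [1]. The storage area $W$ has $R$ rows and $C$ columns and holds $n=RC$ loads, identified with their labels $1,\dots,n$. Here rows are numbered from the open side, so row 1 is the *front row*. It borders the *I/O row*, which has one cell per column, and "down" means toward the I/O row. An *arrangement* is a bijection from the loads to the cells of $W$. Two loads are *neighbors* if their cells in the arrangement share a side.

Loads are carried one at a time, in the four cardinal directions, through cells of $W$ and of the I/O row that contain no other load. An unloaded robot can pass beneath loads, so a single robot can execute every plan in this paper.

### 3.2 Problem Definition

**Storage Phase.** Loads arrive according to a known sequence $A$. An arrangement *satisfies* $A$ if the loads can be carried from the I/O row to their cells in this order. A load is *newer* than another if it arrives later.

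**Retrieval Phase.** The planned departure sequence is $(1,\dots,n)$. The actual sequence is a *$k$-bounded perturbation* of it: whenever $v$ departs before a load $u<v$, we have $v-u\le k$. Requests are revealed one at a time, each after the previous departure.

Each load is carried exactly once, from its cell to an I/O cell. It stays there, as an obstacle, until it is requested and the conveyor removes it. A load on the I/O row that has not yet been requested is *waiting*.

**Definition 1.** An arrangement is *$(k,p)$-robust* if some strategy serves every $k$-bounded perturbation with at most $p$ loads waiting at any time.

The case $p=0$ is the *$k$-robustness* of [1,3]. The property is preserved when $k$ decreases or $p$ increases.

**Formal Problem Statement.** Determine $k^*(R,C,p)$, the largest $k<n$ such that every arrival sequence is satisfied by some $(k,p)$-robust arrangement.

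## 4 Preliminaries

Two local characterizations from earlier work are used throughout.

**Lemma 1** ([2, Observations 2 and 3], [3, Proposition 1]). *An arrangement satisfies $A$ if and only if every load outside the front row has a newer neighbor. It is $k$-robust if and only if every load $v$ outside the front row has a neighbor with label at most $v-k-1$.*

For $R\ge2$ and $C\ge3$, Theorems 2 and 3 of [3] give
$$\lfloor C/3\rfloor-1\;\le\;k^*(R,C,0)\;\le\;\lfloor (C-3)/2\rfloor. \tag{1}$$

The retrieval strategies use only one property of the departure sequence, which follows directly from the definition.

**Observation 1.** *When $v$ is requested, every load $u$ with $v-u>k$ has departed.*

## 5 Storage and Retrieval Algorithm

### 5.1 Storage

Fix an integer $g$ with $1\le g\le C/3$, and divide the columns into $g$ consecutive *bays*. Each bay consists of a *left arm*, a single *gate column*, and a *right arm*. An arm is a nonempty block of adjacent columns, and the widths of the $2g$ arms differ by at most one. Let
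$$w=\Big\lceil \frac{C-g}{2g}\Big\rceil,\qquad \Delta=C-g-w=\Big\lfloor (C-g)\Big(1-\frac1{2g}\Big)\Big\rfloor .$$
Thus $w$ is the largest arm width, and any $2g-1$ arms have total width at least $\Delta$.

> **Algorithm 1: Bay arrangement**
>
> For each row $t=1,\dots,R$, and within that row for each bay from left to right:
>
> 1. Assign the newest unassigned load to the gate column.
> 2. Fill this row of the left arm with the smallest unassigned loads.
> 3. Fill this row of the right arm with the smallest unassigned loads.
> 4. Order the loads in each of these two arm rows so that they get older with distance from the gate column.

The algorithm runs in $O(n\log n)$ time. Gate loads keep the grid accessible during storage. They are chosen without regard to their labels, so a gate load may have no smaller neighbor at all. Waiting is used to release such loads.

### 5.2 Retrieval

A requested load that is already on the I/O row needs no action. Let $v$ be a requested load that is still stored, in row $t$. There are two strategies.

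**Rule A** (for $k\le\Delta$). If $v$ is an arm load, carry it straight down. If $v$ is a gate load, let $h$ be its left neighbor. If $h$ is still stored, carry it down and then one step right, to the I/O cell of the gate column. Then carry $v$ one step left and down.

For example, let $R=2$, $C=6$ and $g=2$, so that $\Delta=3$. If $A$ ends with $8,5,11,12$, then Algorithm 1 produces the following arrangement.

| | left arm | gate | right arm | left arm | gate | right arm |
|---|---|---|---|---|---|---|
| row 2 | 6 | **5** | 7 | 9 | **8** | 10 |
| row 1 | 1 | **12** | 2 | 3 | **11** | 4 |

When load 5 is requested, load 1 has departed. If load 6 is still stored, it is taken out to wait below load 12. Load 5 then leaves through the first column.

**Rule B** (for $k\le2\Delta$ and $C\ge9g$). Every arm now has width at least four. In each bay, the gate column and the two columns to its left form a *triple*. Split the rest of each arm into *pairs* of adjacent columns and at most one further triple. There are at most $3g$ triples, and the middle column of each belongs to an arm. Every pair and triple uses only its own I/O cells.

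- *$v$ is in a triple.* Take the stored loads other than $v$ in rows $1,\dots,t$ of the middle column. Carry them, front to back, to free outer I/O cells of the triple. Then carry $v$ down the middle column.
- *$v$ is in a pair with no waiting load.* If the load directly in front of $v$ is still stored, carry it down and then to the I/O cell of the pair's other column. Then carry $v$ straight down.
- *$v$ is in a pair with a waiting load.* Carry $v$ down the column whose I/O cell is free.

## 6 Properties

This section proves that the two rules succeed and then shows that their use of the I/O row is optimal up to constant factors.

### 6.1 Robustness

**Lemma 2.** *The arrangement of Algorithm 1 satisfies $A$. Moreover, let $u$ be an arm load in row $t$, and let $v$ be a load of the same bay in row $t'>t$.*

1. *If $v$ is in the same arm as $u$, or if $u$ is in the left arm and $v$ is a gate load, then $v-u>\Delta$.*
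2. *If $t'\ge t+2$, then $v-u>2\Delta$.*

*Proof.* A gate load is newer than every load assigned after it. Hence a gate load outside the front row has a newer neighbor in front of it, and an arm load has a newer neighbor in the direction of the gate column. By Lemma 1, the arrangement satisfies $A$.

Consider the arm rows that are filled strictly after the one containing $u$ and strictly before $v$ is assigned. Arms always take the smallest unassigned loads, so all loads in these arm rows lie strictly between $u$ and $v$.

In case 1, each of the other $2g-1$ arms receives such a row, which gives at least $\Delta$ loads. In case 2, every arm receives such a row, and every arm outside the bay receives two. This gives at least $2(C-g)-2w=2\Delta$ loads. ∎

**Theorem 1.** *Let $1\le g\le C/3$. For every $R$ and every arrival sequence, the arrangement of Algorithm 1 is*

*(a) $(\Delta,g)$-robust, and*

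*(b) $(\Delta+d,\;6g+d)$-robust for every integer $0\le d\le\Delta$, provided that $C\ge9g$.*

*Proof.* (a) Use Rule A. Loads wait only in the $g$ I/O cells of the gate columns. When an arm load is requested, all loads in front of it have departed, by Lemma 2(1) and Observation 1. Its path is therefore clear.

Suppose that the gate load in row $t$ of some bay is requested, and let $h_1,\dots,h_R$ be the loads of the column to its left, from front to back. By Lemma 2(1), the loads $h_1,\dots,h_{t-1}$ have departed. It remains to show that the I/O cell of the gate column is free if $h_t$ is still stored. A load waiting there would be some $h_{t'}$ with $t'>t$. It was moved when the gate load in row $t'$ was requested. By then $h_t$ had departed, a contradiction.

(b) Use Rule B with $k=\Delta+d\le2\Delta$. Lemma 2(2) and Observation 1 give the following fact.

(∗) When a load in row $t$ is requested, all arm loads of its bay in rows up to $t-2$ have departed.

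Consider a triple, and let $t^*$ be the largest row of any request in it so far, including the current one. Every load that has been or must now be moved early comes from rows up to $t^*$ of the middle column. By (∗), those from rows up to $t^*-2$ have departed. The two outer I/O cells therefore suffice. The middle I/O cell never holds a waiting load, so all paths are clear.

Consider a request $v$ in row $t$ of a pair. If no load of the pair is waiting, then by (∗) only the load directly in front of $v$ can block it, and the rule succeeds. Otherwise a load $f$ is waiting. It was moved to release a load $v^*$ in some row $t^*$, and it came from row $t^*-1$. The column of $v^*$ is now empty up to row $t^*$, and its I/O cell is free. Since $f$ has not departed, (∗) gives $t\le t^*$. Thus $v$ can step into that column and leave.

It remains to count the waiting loads. The triples hold at most $6g$. Let $x$ be the smallest load that has not departed, and let $f$ be a load waiting in a pair, moved to release $v^*$. Then $v^*>f\ge x$, and $v^*$ has been requested before $x$ has departed, so $v^*\le x+k$. By Lemma 2(1), $f<v^*-\Delta\le x+d$. Hence the pairs hold at most $d$ waiting loads. ∎

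Table 1 compares part (a) with the bounds in (1). For reference, the main experiments of [1] use $k=0.4C$, which is $12$ for $C=30$.

**Table 1.** Worst-case tolerance $k$, for $R\ge2$.

| $C$ | $p=0$, guaranteed by [3] | $p=0$, upper bound of [3] | $p=2$, Theorem 1 | $p=3$, Theorem 1 |
|---|---|---|---|---|
| 30 | 9 | 13 | 21 | 22 |
| 100 | 32 | 48 | 73 | 80 |
| 1000 | 332 | 498 | 748 | 830 |

### 6.2 Optimality

The upper bounds rest on a version of Lemma 1 that allows for waiting.

**Lemma 3.** *Consider a $(k,p)$-robust arrangement and an integer $\theta\ge0$. At most $8p$ loads with labels in $(\theta,\theta+k+1]$ lie outside the front row and have no neighbor with label at most $\theta$.*

*Proof.* Color the grid as a checkerboard, and let $S$ be the larger color class among these loads. Assume that $S$ is nonempty. Request $1,\dots,\theta$, then $S$, and then the remaining loads, each part in increasing order. All inversions lie within $(\theta,\theta+k+1]$, so this is a $k$-bounded perturbation.

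Consider the moment at which the last load of $S$ departs. Each load of $S$ has left through the cell of a neighbor, which must have been moved earlier. That neighbor has a label above $\theta$ and is not in $S$, so it is still waiting. Each waiting load has at most four neighbors, and hence $|S|\le4p$. ∎

Taking $\theta=0$ shows that all but $8p$ of the loads $1,\dots,k+1$ are in the front row. Therefore
$$k^*(R,C,p)<C+8p. \tag{2}$$

For small $p$, the arrival sequence forces a stronger bound. If $k$ is close to $C$, the labels in the second and fourth rows must be closely aligned, column by column. A suitable arrival sequence forces each of these rows to consist mostly of $O(p)$ segments sorted by arrival time, and it makes such segments impossible to align.

**Theorem 2.** *There is an absolute constant $\lambda$ such that, for $R\ge5$ and $1\le p\le\sqrt C/\lambda$,*
$$k^*(R,C,p)\le C-\frac{C}{\lambda^2p}.$$

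*Proof.* Let $\lambda$ be a large integer. All constants hidden in $O(\cdot)$ are absolute, and in particular independent of $\lambda$. Put
$$q=\lambda p,\qquad s=\Big\lfloor \frac{C}{\lambda^2p}\Big\rfloor,\qquad K=C-s .$$
Then $p\le s$, $qs\le C/\lambda$, and $pq\le C/\lambda$.

Write each label as $(j-1)K+r$ with $1\le r\le K$, and call $j$ its *level* and $r$ its *offset*. Split the offsets into $q$ consecutive *buckets*, each of size at most $\lceil K/q\rceil$. The *position* of an offset is its rank within its bucket.

Define $A$ by listing the loads from newest to oldest. First comes level 2, by increasing label. Next comes level 4, by nondecreasing position. All other loads follow in any order. The order on level 4 is the usual pattern for avoiding long monotone subsequences in the Erdős–Szekeres theorem [7].

Suppose that a $(K-1,p)$-robust arrangement satisfies $A$. A contradiction will show that $k^*\le K-2$, which implies the theorem.

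*Step 1: levels almost coincide with rows.* Call a load of level $j\le5$ *deep* if its row exceeds $j$. Call it *unsupported* if it is outside the front row and has no neighbor of lower level. By Lemma 3, each level has at most $8p$ unsupported loads.

A deep load of level $j$ that is not unsupported has a neighbor of lower level in a row numbered at least $j$, and that neighbor is deep. The number $D_j$ of deep loads of level $j$ therefore satisfies $D_j\le8p+4\sum_{i<j}D_i$. In total, only $O(p)$ loads are deep or unsupported.

For $j\le5$, the first $j$ rows have $jK+js$ cells and contain all but $O(p)$ of the $jK$ loads of level at most $j$. They thus contain $O(s)$ loads of higher level. Any load of level below $j$ in row $j$ is deep. So all but $O(s)$ loads in row $j$ have level $j$.

Call a column *regular* if it and its adjacent columns hold a load of level $j$ in row $j$ for each $j\le5$. All but $O(s)$ columns are regular. In a regular column, let $r_j$ denote the offset of the load in row $j$.

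*Step 2: rows 2 and 4 are aligned.* Fix an integer $0\le\theta\le K$ and $j\in\{2,3\}$, and put $\theta'=(j-1)K+\theta$. Suppose that a regular column has $r_{j+1}\le\theta<r_j$. Its load in row $j+1$ then lies in $(\theta',\theta'+K]$, and all neighbors of that load exceed $\theta'$. By Lemma 3, there are at most $8p$ such columns. Hence at most $16p$ regular columns have $r_4\le\theta<r_2$.

Offsets within a level are distinct. So at most $\theta$ regular columns have $r_2\le\theta$. Likewise at most $K-\theta$ have $r_4>\theta$, and thus at least $\theta-O(s)$ have $r_4\le\theta$. Counting regular columns,
$$\#\{r_2\le\theta<r_4\}=\#\{r_2\le\theta\}-\#\{r_4\le\theta\}+\#\{r_4\le\theta<r_2\}=O(s).$$

Call a regular column *matched* if $r_2$ and $r_4$ lie in the same bucket. Summing these bounds over the $q-1$ bucket boundaries shows that all but $O(qs)=O(C/\lambda)$ columns are matched.

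*Step 3: rows 2 and 4 have few sorted segments.* For $j\in\{2,4\}$, call a load $v$ of level $j$ in row $j$ a *peak* if no neighbor in that row is a newer load of level $j$. By Lemma 1, a peak $v$ has a newer neighbor $v'$. By the choice of $A$, there are three possibilities.

- $j=4$ and $v'$ has level 2. Then $v'$ is in row 3 or beyond, so it is deep.
- $v'$ has level $j$ and lies in row $j+1$. Then $v'$ is deep.
- $v'$ has level $j$ and lies in row $j-1$. Then any neighbor of $v$ of lower level lies in row $j$ or $j+1$ and is deep. If there is no such neighbor, $v$ is unsupported.

Every peak is thus unsupported or adjacent to a deep load, so there are $O(p)$ peaks.

Consider a maximal run of level-$j$ loads in row $j$. Its peaks are exactly its local maxima of arrival time, endpoints included. If it has $a$ peaks, it splits into at most $2a$ segments along which arrival time is monotone. Intersecting the segments of row 2 with those of row 4 gives $O(p)$ intervals of columns. These intervals cover all matched columns, and along each of them arrival time is monotone in both rows.

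*Step 4: each interval has few matched columns.* Traverse the matched columns of one interval. Level 2 arrives in order of label, so $r_2$ changes monotonically. Since the columns are matched, the bucket of $r_4$ changes monotonically as well. Level 4 arrives in order of position, so the position of $r_4$ also changes monotonically.

Two different columns cannot agree in both the bucket and the position of $r_4$. The interval therefore has at most $q+\lceil K/q\rceil-1\le q+K/q$ matched columns. The total number of matched columns is
$$O\big(p\,(q+K/q)\big)=O(C/\lambda).$$

Together with Step 2, this gives $C=O(C/\lambda)$, which is false for large $\lambda$. ∎

The proofs of Lemma 3 and Theorem 2 do not use the fact that requests are revealed one at a time. The upper bounds therefore hold even if the whole perturbation is announced once storage is complete.

The main result combines the preceding bounds.

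**Theorem 3.** *There are absolute constants $\alpha,\beta>0$ such that, for all $R\ge5$, $C\ge3$ and $1\le p\le C$,*
$$C-\beta\,\frac Cp+\frac p2\;\le\;k^*(R,C,p)\;\le\;C-\alpha\,\frac Cp+9p .$$

*Proof.* Take $\alpha=1/\lambda^2$. For $p\le\sqrt C/\lambda$, the upper bound follows from Theorem 2. For larger $p$ we have $\alpha C/p<p$, and it follows from (2).

For the lower bound, the case $C<81$ holds for large $\beta$, since $k^*\ge0$ by (1). Let $C\ge81$ and $g=\min(p,\lfloor\sqrt C\rfloor)$. Then $C\ge9g$ and $\Delta\ge C-O(C/p+\sqrt C)$.

If $p\le6\sqrt C$, apply Theorem 1(a). Otherwise apply Theorem 1(b) with $d=\min(\Delta,\,p-6g)$, which is at least $p-O(\sqrt C)$ because $p\le C$. In both cases
$$k^*\ge C+p-c\,(C/p+\sqrt C)$$
for an absolute constant $c$. The inequality $c\sqrt C\le p/2+c^2C/(2p)$ completes the proof. ∎

Two design rules follow for grids with at least five rows. For $0<\varepsilon<1/2$ and $C$ large in terms of $\varepsilon$, guaranteeing $k\ge(1-\varepsilon)C$ takes $\Theta(1/\varepsilon)$ waiting loads, independently of the size of the grid. For large $C$, guaranteeing $k\ge C$ takes $\Theta(\sqrt C)$ waiting loads.

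## 7 Robustness Without Waiting

This section sets $p=0$ and examines two other features of the setting in [1]: arrivals come in batches, and the evaluated sequences are random.

**Arrival batches.** The conveyor divides $A$ into $R$ consecutive batches of $C$ loads. Suppose that each batch may be stored in any order, provided that it is finished before the next one begins. The upper bound in (1) is proved using the order of the last $k+2$ arrivals, so its proof no longer applies. The barrier nevertheless persists on sufficiently deep grids.

**Theorem 4.** *Let $C\ge2$ and $R\ge C/2+2$. There is an arrival sequence such that no $\lfloor C/2\rfloor$-robust arrangement satisfies it, or any sequence obtained from it by reordering within batches.*

*Proof.* Put $K=\lfloor C/2\rfloor+1$ and $t=\lceil C/2\rceil$, and define levels of $K$ consecutive labels as in Theorem 2. Then $0\le C-K\le K$, and
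$$(t+1)C<\tfrac12(C+1)(C+2)=(2t+1)K\le n. \tag{3}$$

For $i=1,\dots,t$, let the $i$-th batch from the end consist of level $2i+1$ together with $C-K$ loads of level $\max(1,2i-2)$. These batches are disjoint. The earlier batches are arbitrary.

Suppose that a $(K-1)$-robust arrangement can be stored batch by batch. By Lemma 1, every load outside the front row has a neighbor of lower level. We show by induction on $i=0,\dots,t$ that all levels up to $2i+1$ lie in the first $i+1$ rows. For $i=t$, this contradicts (3).

Level 1 lies in the front row. For $i\ge1$, levels up to $2i-1$ lie in the first $i$ rows by induction, so level 2$i$ lies in the first $i+1$ rows. Suppose that a load of level $2i+1$ lies beyond row $i+1$. The cells of $W$ on its storage path are empty when it is stored, so they all end up holding loads of the last $i$ batches. Among these loads are some $u$ in row $i+1$ and the load $v$ directly behind it.

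The last $i$ batches contain only loads of level $2i+1$ and of levels up to $2i-1$. Hence $u$ and $v$ both have level $2i+1$. Now $v$ needs a neighbor of lower level, which must lie in the first $i+1$ rows. Its only neighbor in those rows is $u$, a contradiction. ∎

**Random arrivals.** For most arrival sequences, waiting can be replaced by placing a column of small labels beside each gate column.

**Theorem 5.** *Let $R=C$, and let $A$ be uniformly random. With probability $1-O(C^{-1/4}\log C)$, some arrangement satisfies $A$ and is $k$-robust for $k=C-O(C^{3/4})$.*

*Proof.* Assume that $C$ is large. Generate $A$ by giving each load an independent uniform *age* in $[0,1]$, where a smaller age means a newer load. In this proof, put
$$g=\lfloor C^{1/4}\rfloor,\quad w=\Big\lfloor\frac{C-2g}{g}\Big\rfloor,\quad P=C-2g-w,\quad k=P-w-1,\quad T=\Big\lceil \frac Cw\Big\rceil .$$

*Construction.* Use $g$ bays. Each consists, from left to right, of a *helper column*, a gate column, and a single arm of width $w$ or $w+1$. For each row $t$, fill its $g$ helper cells with loads of age above $1/2$ whose labels lie in
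$$B_t=\big((t-1)P,\;(t-1)P+w\big].$$
Assign the remaining loads as in Algorithm 1, with one arm per bay. This takes $gR$ steps, each of which assigns one gate load and one arm row. Number the steps downward, $r=gR,\dots,1$.

*Three likely events.* Starting at age 0, lay out consecutive left-open, right-closed intervals $I_{gR},\dots,I_1$, where $I_r$ has length $2\ln n/(rw)$. Their total length is $O(\log^2C/w)$, which is below $1/2$. The first $gT$ of them have total length
$$\eta\le\frac{2T\ln n}{(R-T)\,w}=O(C^{-3/2}\log C).$$
Consider the following events.

1. Every $B_t$ contains at least $g$ loads of age above $1/2$. By a Chernoff bound, this fails with probability at most $Re^{-\Omega(w)}$.
2. For every $r$, one of the $rw$ largest loads has its age in $I_r$. This fails with probability at most $gR/n^2$.
3. No load with label at most $TC$ has age at most $\eta$. This fails with probability at most $TC\eta=O(C^{-1/4}\log C)$.

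Assume that all three hold. The sets $B_t$ are disjoint, so the construction is well defined by event 1.

*Storage.* We show by induction over the steps that the gate load of step $r$ has age at most $\max I_r$. Take the load provided for $r$ by event 2. It is not a helper, since its age is below $1/2$. It is not an earlier gate load, by induction. It is not an earlier arm load, since at least $rw$ loads are still unassigned and all of them exceed every earlier arm load. It is therefore available at step $r$, which proves the claim.

Consequently every helper is older than the gate load beside it. Gate loads outside the front row and arm loads have newer neighbors as in Lemma 2. So the arrangement satisfies $A$.

*Retrieval.* We check the condition of Lemma 1 in each row $t\ge2$. Between consecutive rows of an arm, the other arms receive at least $C-2g-(w+1)\ge k$ loads. As in Lemma 2, each arm load therefore exceeds the load in front of it by more than $k$.

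A helper in row $t$ is larger than $(t-1)P$ and at most $tP-k-1$. Hence it exceeds the helper in front of it by more than $k$.

It remains to show that a gate load in row $t$ is at least $tP$, since the helper beside it is then small enough. If $t\le T$, its age is at most $\eta$, so by event 3 it exceeds $TC\ge tP$. If $t>T$, it exceeds all arm loads of the earlier rows. Their number is $(t-1)(P+w)$, which is at least $tP$ because $(t-1)w\ge C\ge P$. ∎

By Lemma 3 with $p=0$, no arrangement with two or more rows is $C$-robust, so Theorem 5 is optimal to leading order. Its arrangements are robust in the original sense and are therefore valid inputs to the multi-robot planner of [1]. The statement is asymptotic and makes no claim about the grid sizes evaluated there.

## 8 Conclusion

This paper quantifies the robustness gained by letting loads wait on the I/O row of a fully packed grid. For grids with at least five rows and three columns that are filled in a known arrival order, $1\le p\le C$ waiting loads yield a worst-case tolerance of $C-\Theta(C/p)+\Theta(p)$, and a greedy arrangement attains this trade-off. Without waiting, the $C/2$ barrier survives reordering within batches on sufficiently deep grids, although it disappears for typical arrival sequences on large square grids.

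The exact constants in Theorem 3 remain open. It is also open whether reordering within batches, when combined with waiting, can remove the $C/p$ term. Finally, the results concern feasibility with one load in motion at a time. Integrating Rules A and B into a prioritized multi-robot planner, and measuring their effect on makespan, is a natural next step.
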